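\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{assumption}{Assumption (C)}

\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\hbt}{\widehat{\bt}}
\newcommand{\tbt}{\widetilde{\bt}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\bs}{{\bf t}}
\newcommand{\bv}{{\bf v}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cu}{{\cal U}}
\newcommand{\cl}{{\cal L}}
\newcommand{\Var}{{\rm Var}}

\begin{document}

\title{\bf Mimicking the oracle and exact adaptation\\ in generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
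\maketitle

\begin{abstract}
We study how closely one can match the best of $N$ estimators in a generalized linear model (GLM) when the estimators are arbitrary and are computed from the same data. Let the natural parameters be bounded and range over a star-shaped set with minimax Kullback-Leibler risk $R^*$. For Gaussian, Poisson and other infinitely divisible responses, the optimal remainder in an oracle inequality with leading constant one is shown to be of order $\min(R^*,\sqrt{R^*}\ln N)$. It depends on the sample size, the design and the sparsity only through $R^*$. For every design, a single estimator also attains $(1+o(1))$ times the minimax risk at all sparsity levels where that risk diverges. Other families require an additional fourth-order term, which is of smaller order than $R^*$ for sparse models with Gaussian designs. Among the families with globally bounded variance, the square-root law holds for all star-shaped sets only in the Gaussian case. For logistic regression we identify the smallest possible leading constant and show that it exceeds one.
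\end{abstract}

\section{Introduction}\label{sec:intro}
A high-dimensional regression is seldom fitted by one method only. From the same data one may compute penalized likelihood estimators with several penalties, a Lasso path, a stepwise fit and a Bayes rule. One would then like to do as well as the candidate with the smallest risk. This choice depends on the unknown parameter and is called the oracle. Adaptive minimax estimation is a problem of the same kind, in which the candidates are the minimax estimators for the different levels of sparsity.

Most of what is known concerns Gaussian regression. If the $N$ candidates are fixed vectors, the oracle can be matched up to a remainder of order $\ln N$ (Nemirovski, 2000; Tsybakov, 2003). Splitting the sample reduces general candidates to this case, but the benchmark then becomes their risk on a part of the data. Without splitting, the remainder $\ln N$ is still attainable for projection estimators (Leung \& Barron, 2006) and for affine estimators (Dalalyan \& Salmon, 2012; Bellec, 2018; see also Peng, 2026). Bellec \& Zhang (2021) treat Lipschitz candidates. Baraud {\em et al.} (2014) allow arbitrary ones, at the cost of a leading constant larger than one and of a term measuring their distance to a list of linear models.

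In generalized linear models (GLM) even the maximum likelihood estimator is nonlinear, and these results do not apply. Rigollet (2012) found the optimal rates for aggregating fixed vectors under the Kullback-Leibler loss. Abramovich \& Grinshtein (2016), whose paper is our starting point, define the oracle as the model whose estimator has the smallest Kullback-Leibler risk. They bound the risk of a penalized likelihood estimator by $4/3$ times the best sum of approximation error and penalty, plus a constant. They deduce that it adapts to the unknown sparsity up to a constant factor when the design is weakly collinear. Li {\em et al.} (2025) characterize the minimax rate over star-shaped sets by local entropy. Two questions remain. How closely can the risk of an oracle itself be matched in a sparse GLM? Is the constant factor in adaptation really necessary?

Our main result is a square-root law. If the minimax risk over the parameter set is $R^*$, then for infinitely divisible responses the price of matching the best of $N$ arbitrary estimators is of order
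$$
\min\left(R^*,\ \sqrt{R^*}\,\ln N\right).
$$
This holds for every star-shaped set, and hence for every design, sparsity level and system of structural constraints. It is essential that the sample size $n$ does not appear: in a sparse model, a remainder growing as a power of $n$ may exceed the minimax risk itself. The same method shows that adaptation to sparsity costs no constant factor, whatever the design.

The answer also depends on the response distribution in a way that minimax rates do not reveal. Under the variance conditions of Abramovich \& Grinshtein (2016), all families share the Gaussian rates. Yet for each non-Gaussian family satisfying these conditions, combining just two estimators in the saturated model may cost $n^{1-o(1)}$, almost the whole minimax risk. For sparse models we bound the additional cost by a fourth-order characteristic of the parameter set, and show that this bound cannot be improved in general for logistic regression.

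Several tools are borrowed. Local entropy bounds go back to Le Cam (1973) and Birg\'e (1983). The link between Bayes risk and mutual information is in the spirit of Guo {\em et al.} (2005). Generating artificial observations from a pilot fitted to half of the data is an idea from sample amplification (Axelrod {\em et al.}, 2022), where the square root of an estimation risk also appears. The lower bounds use random binning (Slepian \& Wolf, 1973; Cover, 1975) and moment matching (Lepski {\em et al.}, 1999; Cai \& Low, 2011).

Section \ref{sec:setup} defines the price. Section \ref{sec:main} gives the upper and lower bounds, applies them to sparse models and works out logistic regression. Extensions and open questions are collected in Section \ref{sec:ext}. The Appendix contains the proofs.

\section{Combining estimators in GLM}\label{sec:setup}
\subsection{Notation and preliminaries}
The responses $Y_1,\ldots,Y_n$ are independent, and $Y_i$ has the density
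$$
f_{\theta_i}(y)=\exp\{y\theta_i-b(\theta_i)\},\qquad b(t)=\ln\int e^{ty}\nu(dy),
$$
with respect to a measure $\nu$ that is not concentrated at one point. A known scale parameter can be absorbed into $Y_i$ and $b$. The vector $\bt$ of natural parameters belongs to $\Theta^n$. The following is assumed throughout.

\begin{assumption}
$\Theta$ is a compact interval of positive length, and $b$ is finite in a neighbourhood of the interval $2\Theta-\Theta=\{2t-t':t,t'\in\Theta\}$.
\end{assumption}

For Gaussian, binomial and Poisson responses any compact interval will do. For gamma, negative binomial and inverse Gaussian responses, $\Theta$ must be far enough from the end of the natural parameter space. Assumption (A) of Abramovich \& Grinshtein (2016) requires $\sup_{t\in\R}b''(t)<\infty$. For compact $\Theta$ it is stronger than (C), and it excludes the Poisson family.

Let $\cl$ and $\cu$ be the minimum and the maximum of $b''$ on $\Theta$. The letters $c$ and $C$ denote positive constants that depend only on $b$ and $\Theta$ and may change from line to line. The sign $\asymp$ means equality up to such constants. The Kullback-Leibler divergence and the risk of an estimator $\hbt$ are
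$$
KL(\bt,\bs)=\sum_{i=1}^n\{b'(\theta_i)(\theta_i-t_i)-b(\theta_i)+b(t_i)\},\qquad R(\hbt,\bt)=\mE_{\bt}KL(\bt,\hbt).
$$
An estimator is any measurable function of $\bY$ with values in $\Theta^n$. The minimax risk over $K\subseteq\Theta^n$ is $R^*(K)=\inf_{\hbt}\sup_{\bt\in K}R(\hbt,\bt)$. The set $K$ is {\em star-shaped} if it contains the segments joining one of its points to all the others.

The family is {\em infinitely divisible} if, for every integer $m\ge1$, the function $b/m$ is the log-Laplace transform of a measure $\nu_m$. All the families named above have this property except the binomial. We put $\kappa=0$ for infinitely divisible families and $\kappa=1$ otherwise.

\subsection{The price of mimicking the oracle}
For $N\ge2$ and a leading constant $\gamma\ge1$ define
$$
\cP_\gamma(K,N)=\sup_{\hbt_1,\ldots,\hbt_N}\ \inf_{\hbt}\ \sup_{\bt\in K}\left\{R(\hbt,\bt)-\gamma\min_{1\le j\le N}R(\hbt_j,\bt)\right\}.
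$$
This is the smallest remainder for which an oracle inequality holds over $K$, whatever the candidates. All estimators use the same vector $\bY$. The rule $\hbt$ may use the full description of the candidates as functions of the data. We call $\cP(K,N)=\cP_1(K,N)$ the {\em price}. Ignoring the candidates gives $\cP_\gamma(K,N)\le R^*(K)$.

Two more quantities are needed for families that are not infinitely divisible. The first is
$$
Q(K)=\sup\left\{\sum_{i=1}^n(\theta_i-\theta_i')^4:\ \bt,\bt'\in K,\ \|\bt-\bt'\|^2\le R^*(K)+1\right\}.
$$
Always $Q(K)\le C(R^*(K)+1)$. It is much smaller when errors of minimax size are necessarily spread over many observations.

The second depends only on the family and on $\Theta$. For a prior $\rho$ on $\Theta$, let $B^{(0)}(\rho)$ and $B^{(1)}(\rho)$ be the Bayes Kullback-Leibler risks for a scalar parameter with no observation and with one observation. Put
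$$
\Gamma=\sup_\rho\frac{B^{(0)}(\rho)}{B^{(1)}(\rho)},
$$
the supremum being over nondegenerate priors with finite support. Bounding the likelihood from below gives $B^{(1)}(\rho)\ge B^{(0)}(\rho)\int\inf_{t\in\Theta}f_t\,d\nu$, so $\Gamma$ is finite.

\section{Main results}\label{sec:main}
We first bound the price for general parameter sets, and then turn to sparse models and to logistic regression.

\subsection{General upper bounds}
\begin{theorem}\label{th:upper}
Let Assumption (C) hold.
\begin{enumerate}
\item For every star-shaped $K\subseteq\Theta^n$ and every $N\ge2$,
$$
\cP(K,N)\le C\left\{\sqrt{R^*(K)}\,\ln N+\kappa Q(K)\right\},\qquad
\cP_\Gamma(K,N)\le C\sqrt{R^*(K)}\,\ln N .
$$
\item Consider a finite list of star-shaped sets $K_j\subseteq\Theta^n$, estimators $\hbt_j$ and weights $\pi_j>0$ with $\sum_j\pi_j\le1$. Put $D_j=R^*(K_j)+\ln(1/\pi_j)+2$. There is an estimator $\hbt$ such that, for all $j$ and all $\bt\in K_j$,
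\begin{equation}\label{eq:weighted}
R(\hbt,\bt)\le R(\hbt_j,\bt)+C\left\{\sqrt{D_j}\,\ln\frac{D_j}{\pi_j}+\kappa Q(K_j)\right\}.
\end{equation}
\end{enumerate}
\end{theorem}

No continuity or stability of the candidates is required.

\subsection{Lower bounds and the square-root law}
The next result holds for every family.

\begin{theorem}\label{th:lower}
Let Assumption (C) hold. For every star-shaped $K\subseteq\Theta^n$, every $N\ge2$ and every $\gamma\ge1$,
$$
\cP(K,N)\ge c\min\left(R^*(K),\sqrt{R^*(K)}\,\ln N\right),\qquad
\cP_\gamma(K,N)\ge c\min\left(R^*(K),\frac{\ln^2N}{\gamma}\right).
$$
\end{theorem}

By the second bound, no fixed leading constant restores the classical remainder $\ln N$. The first bound and Theorem \ref{th:upper} give the law announced in the Introduction.

\begin{corollary}\label{cor:law}
If the family is infinitely divisible, then for every $n$, every star-shaped $K\subseteq\Theta^n$ and every $N\ge2$,
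\begin{equation}\label{eq:law}
\cP(K,N)\asymp\min\left(R^*(K),\ \sqrt{R^*(K)}\,\ln N\right).
\end{equation}
For any other family, (\ref{eq:law}) holds whenever $Q(K)=O(\sqrt{R^*(K)}\ln N)$.
\end{corollary}

Under (\ref{eq:law}), the price is negligible relative to the minimax risk if and only if $\ln^2N=o(R^*(K))$. Some condition on the family is needed for the law to hold over all sets.

\begin{theorem}\label{th:zeros}
Suppose that $b$ is finite on $\R$ and that the entire function $\Phi(z)=\int e^{zy}\nu(dy)$ has a complex zero. Then
$$
\cP(\Theta^n,2)\ge n^{1-o(1)},\qquad n\to\infty .
$$
Every non-Gaussian family with $\sup_{t\in\R}b''(t)<\infty$ is of this kind.
\end{theorem}

Since $R^*(\Theta^n)\le Cn$, the law (\ref{eq:law}) would give a price $O(\sqrt n)$ here. Hence, in the class of families considered by Abramovich \& Grinshtein (2016), the validity of (\ref{eq:law}) for all star-shaped sets characterizes the Gaussian distribution.

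\subsection{Sparse models and exact adaptive minimaxity}\label{subsec:sparse}
Let $0\in\Theta$ and let $X$ be any $n\times p$ design matrix of rank $r$. For $1\le p_0\le r$, the $p_0$-sparse GLM with the canonical link corresponds to
$$
K(p_0)=\{X\bb:\ \|\bb\|_0\le p_0\}\cap\Theta^n,
$$
where $\|\bb\|_0$ counts the nonzero coefficients. These sets are nested and star-shaped about the origin. Write $R^*_{p_0}=R^*(K(p_0))$, $Q_{p_0}=Q(K(p_0))$ and $d_0=p_0\ln(pe/p_0)$.

For every design $R^*_{p_0}\le C\min(d_0,r)$; see the comment after Lemma \ref{lem:pilot}. Abramovich \& Grinshtein (2016, Corollary 1) give conditions, including weak collinearity, under which $R^*_{p_0}\asymp d_0$. The law (\ref{eq:law}) then reads $\min(d_0,\sqrt{d_0}\ln N)$. It remains valid for multicollinear designs, where $R^*_{p_0}$ may be of smaller order than $d_0$.

Up to a logarithm, one need not know $p_0$.

\begin{corollary}\label{cor:adapt}
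For any design and any estimators $\hbt_1,\ldots,\hbt_N$ there is a single estimator $\hbt$ such that, for all $1\le p_0\le r$ and all $\bt\in K(p_0)$, with $D=R^*_{p_0}+2$,
\begin{align}
R(\hbt,\bt)&\le R^*_{p_0}+C\left\{\sqrt D\,\ln D+\kappa Q_{p_0}\right\},\label{eq:adapt1}\\
R(\hbt,\bt)&\le\min_jR(\hbt_j,\bt)+C\left\{\sqrt D\,\ln(ND)+\kappa Q_{p_0}\right\}.\label{eq:adapt2}
\end{align}
\end{corollary}

For an infinitely divisible family, (\ref{eq:adapt1}) gives
\begin{equation}\label{eq:exact}
\sup_{\bt\in K(p_0)}R(\hbt,\bt)=(1+o(1))\,R^*_{p_0}\qquad\mbox{as }R^*_{p_0}\to\infty,
\end{equation}
uniformly in $p_0$ and in the design. Exact adaptation is thus possible although no formula for $R^*_{p_0}$ is available. For the remaining families one has to control $Q_{p_0}$.

\begin{proposition}\label{prop:design}
Let the entries of $X$ be independent $N(0,1)$ variables, and then regard $X$ as fixed. With probability at least $1-2e^{-d_0}$,
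$$
Q_{p_0}\le C\,\frac{d_0}{n}\,(R^*_{p_0}+1).
$$
\end{proposition}

For such designs and every family, provided that $R^*_{p_0}\to\infty$, exact adaptation (\ref{eq:exact}) holds in the range $d_0=o(n)$, and the law (\ref{eq:law}) holds in the range $d_0=O(n^{2/3})$.

\medskip
\noindent{\bf Remark 1.} The candidates in (\ref{eq:adapt2}) may be penalized likelihood estimators over a grid of penalty constants, Lasso estimators over a grid of tuning parameters, or the successive steps of forward selection. The bound is not intended for the list of all $2^p$ models, where $\ln N$ is too large. A complete model selection procedure should be entered as one candidate.

\medskip
\noindent{\bf Remark 2.} The estimator $\hbt$ is obtained from the minimax theorem, and we make no claim about computing it. The candidates that attain the lower bounds are Bayes rules for specially constructed priors. Particular lists of candidates, such as affine estimators in Gaussian regression, can be much cheaper to combine.

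\subsection{Example: logistic regression}
Let $Y_i\in\{0,1\}$, $b(t)=\ln(1+e^t)$ and $\Theta=[-C_0,C_0]$. The success probabilities lie in $[\delta,1-\delta]$ with $\delta=1/(1+e^{C_0})$, so that $\cu=1/4$ and $\cl=\delta(1-\delta)$. Let $h(x)=-x\ln x-(1-x)\ln(1-x)$. Both $Q(K)$ and $\Gamma$ are needed in this model.

\begin{theorem}\label{th:logit}
In logistic regression the following statements hold.
\begin{enumerate}
\item If $K$ is star-shaped about the origin and invariant under sign changes of the coordinates, then
$$
\cP(K,N)\asymp\min\left(R^*(K),\ \sqrt{R^*(K)}\,\ln N+Q(K)\right).
$$
\item $\cP_\Gamma(\Theta^n,2)\le C\sqrt n$, whereas $\liminf_n\cP_\gamma(\Theta^n,2)/n>0$ for every $1\le\gamma<\Gamma$. Moreover,
$$
1<\frac{\ln2-h(\delta)}{h(2\delta(1-\delta))-h(\delta)}\le\Gamma\le\frac{\cu}{\cl}.
$$
\item If $R(\hbt,{\bf 0})=o(n)$, then $\sup_{\bt\in\Theta^n}R(\hbt,\bt)\ge(1+c)R^*(\Theta^n)$ for all large $n$.
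\end{enumerate}
\end{theorem}

As $\delta\to0$, the lower bound on $\Gamma$ is of order $(\cu/\cl)/\ln(\cu/\cl)$. Up to a logarithm, the variance ratio is therefore an unavoidable leading constant.

When $r=n$, the saturated model is $K(r)=\Theta^n$. By the third statement, an estimator whose risk is $o(n)$ on sparse models cannot have the exact minimax constant on the saturated one. In Gaussian and Poisson regression, (\ref{eq:exact}) shows that there is no such conflict.

Theorem \ref{th:logit} does not contradict the conjecture in Section 4.2 of Abramovich \& Grinshtein (2016). That conjecture concerns the constant in front of the approximation error of a fixed sparse vector, not the constant in front of the risk of an estimator.

\section{Possible extensions}\label{sec:ext}
\subsection{Structural constraints and leave-one-out candidates}
Restricting the admissible supports, for example by ordering, grouping or hierarchy, leaves the sets $K(p_0)$ nested and star-shaped. Corollaries \ref{cor:law} and \ref{cor:adapt} therefore hold unchanged, with the minimax risks of the restricted models.

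Suppose next that the $i$-th coordinate of each candidate does not depend on $Y_i$, for all $i$. Then the terms involving $Q$ can be omitted from Theorem \ref{th:upper} for every family. Indeed, the quantity $\bar B$ in Lemma \ref{lem:master} with $m=1$ is at most $\mE R(\hbt_J,\bt)$, so the second part of that lemma is not needed. The obstacle in binary regression thus comes from the use of each response in estimating its own mean.

\subsection{Open questions}
Infinite divisibility is sufficient for (\ref{eq:law}) to hold over all star-shaped sets. For entire Laplace transforms, the absence of zeros is necessary. We do not know the exact criterion between these two conditions. For $\gamma>1$, our bounds on $\cP_\gamma(K,N)$ do not match when $\ln^2N=o(R^*(K))$. We have not treated unbounded $\Theta$, nor tracked the dependence of $c$ and $C$ on $\Theta$. Finally, it would be useful to attain the price by a procedure that evaluates each candidate only a moderate number of times.

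\section*{Appendix}
We begin with some elementary facts and three lemmas. Write $\mu_i=b'(\theta_i)$. By Taylor's formula,
\begin{equation}\label{eq:quad}
\frac{\cl}{2}\|\bt-\bs\|^2\le KL(\bt,\bs)\le\frac{\cu}{2}\|\bt-\bs\|^2,\qquad\bt,\bs\in\Theta^n .
\end{equation}

A {\em labelled prior} is a finitely supported distribution of a pair $(\bt,J)$. Given the pair, $\bY$ has the parameter $\bt$. For a random element $W$, let $B_i(W)$ be the Bayes Kullback-Leibler risk for estimating $\theta_i$ from $W$, and let $B(W)=\sum_iB_i(W)$. Define $\theta_i^W\in\Theta$ by $b'(\theta_i^W)=\mE(\mu_i|W)$. For any $\Theta$-valued function $t$ of $W$,
$$
\mE KL(\theta_i,t)=\mE KL(\theta_i,\theta_i^W)+\mE KL(\theta_i^W,t).
$$
Thus $\theta_i^W$ is the Bayes rule. If $W'$ is a function of $W$, it follows that
\begin{equation}\label{eq:pyth}
B_i(W')-B_i(W)\asymp\mE\{\mE(\mu_i|W)-\mE(\mu_i|W')\}^2 .
\end{equation}

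\begin{lemma}\label{lem:dual}
Let $K\subseteq\Theta^n$.
\begin{enumerate}
\item Let $g:K\to\R$. If $B(\bY)\le\mE g(\bt)$ for every finitely supported prior on $K$, then some estimator satisfies $R(\hbt,\bt)\le g(\bt)$ for all $\bt\in K$.
\item For every labelled prior on $K$ with at most $N$ labels, $\cP_\gamma(K,N)\ge B(\bY)-\gamma B(\bY,J)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\bt_0\in\Theta^n$. The estimators form a convex and weakly compact subset of $L_2(P_{\bt_0};\R^n)$. All the laws $P_{\bt}$ are equivalent, and the loss is bounded, continuous and convex in its second argument. Hence $R(\cdot,\bt)$ is convex and norm continuous, and so weakly lower semicontinuous. Apply the minimax theorem (Sion, 1958) to $\int\{R(\hbt,\bt)-g(\bt)\}\Pi(d\bt)$, which is linear in the finitely supported prior $\Pi$. This gives the first claim.

For the second, let $\hbt_j$ be the Bayes rule for the prior conditioned on $J=j$. For any $\hbt$, the supremum over $K$ in the definition of $\cP_\gamma$ is at least $\mE\{R(\hbt,\bt)-\gamma R(\hbt_J,\bt)\}\ge B(\bY)-\gamma B(\bY,J)$.
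\end{proof}

In what follows $m=1$ for a general family, and $m$ is any positive integer for an infinitely divisible one. No constant depends on $m$. Represent $Y_i=\sum_{k=1}^mZ_{ik}$, where the $Z_{ik}$ are independent with the densities $f^{(m)}_{\theta_i}(z)=\exp\{z\theta_i-b(\theta_i)/m\}$ with respect to $\nu_m$. The vector $\bY$ is sufficient for the array $\bZ$. By Assumption (C), for $t,\theta\in\Theta$,
\begin{equation}\label{eq:chi}
\int z^2f_\theta^{(m)}d\nu_m\le\frac Cm,\qquad
\chi^2(f_t^{(m)},f_\theta^{(m)})=e^{\{b(2t-\theta)-2b(t)+b(\theta)\}/m}-1\le\frac{C(t-\theta)^2}{m},
\end{equation}
where $\chi^2(f,g)=\int(f-g)^2/g$. Let $A$ be a random set that contains each cell $(i,k)$ with probability $1/2$, independently of the other cells and of everything else. A {\em pilot} is a function of $(A,\bZ_A)$ with values in $\Theta^n$.

For a star-shaped $K$, let $\cM(\epsilon)$ be the largest cardinality of a subset of $K$ whose pairwise distances lie in $(\epsilon,4\epsilon]$. Contracting $K$ towards its centre shows that $\cM$ is nonincreasing. Put
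$$
\Lambda=16\,\cu+2,\qquad\epsilon_K=\sup\{\epsilon\ge0:\ \ln\cM(\epsilon)\ge\Lambda\epsilon^2\}.
$$
Then $\ln\cM(\epsilon)\ge\Lambda\epsilon^2$ for all $\epsilon<\epsilon_K$. The first part of the next lemma is the known local entropy description of the minimax rate (Li {\em et al.}, 2025). We include its proof because it comes with that of the second part.

\begin{lemma}\label{lem:pilot}
\begin{enumerate}
\item For a star-shaped $K\subseteq\Theta^n$, $R^*(K)+1\asymp(\epsilon_K+1)^2$.
\item For $K_j,\pi_j,D_j$ as in Theorem \ref{th:upper}, there is a pilot $\tbt$ with values in $\bigcup_jK_j$ such that $\mE_{\bt}\|\tbt-\bt\|^4\le CD_j^2$ for all $j$ and all $\bt\in K_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $L(\bs)$ be the likelihood of $\bZ_A$ at $\bs$. For $a=\pm1/2$,
$$
\mE_{\bt}\left\{\frac{L(\bs)}{L(\bt)}\right\}^a=\prod_{i=1}^n\left(\frac{1+e^{x_i/m}}2\right)^m,\qquad
x_i=b(\theta_i+a(t_i-\theta_i))-(1-a)b(\theta_i)-ab(t_i).
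$$
For $a=1/2$ we have $-C\le x_i\le-c(t_i-\theta_i)^2$, so the product is at most $e^{-4c_1\|\bs-\bt\|^2}$ for a constant $c_1>0$. For $a=-1/2$ we have $0\le x_i\le C(t_i-\theta_i)^2$, so it is at most $e^{C\|\bs-\bt\|^2}$. The Cauchy-Schwarz inequality then gives
\begin{equation}\label{eq:lr}
\mE_{\bt}\{L(\bs)/L(\bs_0)\}^{1/4}\le\exp\{-2c_1\|\bs-\bt\|^2+C\|\bs_0-\bt\|^2\}.
\end{equation}

Put $\eta_j=\epsilon_{K_j}+1$. Let $\cN_j$ be a maximal subset of $K_j$ with pairwise distances larger than $2\eta_j$. For $s\ge\eta_j$, a subset of $K_j$ of diameter at most $4s$ is covered by $\cM(s)\le e^{\Lambda\eta_j^2}$ balls of radius $s$. It therefore splits into that many parts of diameter at most $2s$. By iteration, any ball of radius $2^l\eta_j$ contains at most $e^{l\Lambda\eta_j^2}$ points of $\cN_j$. Since $\eta_j\ge1$, for every $\bt$,
$$
\sum_{\bs\in\cN_j}e^{-c_1\|\bs-\bt\|^2}\le1+\sum_{l\ge1}e^{(l\Lambda-c_14^{l-1})\eta_j^2}\le e^{C_1\eta_j^2}.
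$$
Let $\omega_j=C_1\eta_j^2+\ln(1/\pi_j)$, and define $\tbt$ by maximizing $L(\bs)^{1/4}e^{-\omega_j}$ over $j$ and $\bs\in\cN_j$.

Let $\bt\in K_j$, and choose $\bs_0\in\cN_j$ within distance $2\eta_j$ of $\bt$. By (\ref{eq:lr}) and Markov's inequality, a pair $(j',\bs)$ is selected with probability at most $\exp\{\omega_j-\omega_{j'}-2c_1\|\bs-\bt\|^2+C\eta_j^2\}$. Summing over the pairs gives $\mE_{\bt}e^{c_1\|\tbt-\bt\|^2}\le e^{\omega_j+C\eta_j^2}$. Consequently,
\begin{equation}\label{eq:pilot}
\mE_{\bt}\|\tbt-\bt\|^4\le C\{\eta_j^2+\ln(1/\pi_j)\}^2.
\end{equation}

Take a single set $K$ with weight one and $m=1$, and average the pilot over $A$. By (\ref{eq:quad}) and (\ref{eq:pilot}), $R^*(K)\le C(\epsilon_K+1)^2$. Conversely, let $1\le\epsilon<\epsilon_K$. On a set attaining $\cM(\epsilon)$ all divergences are at most $8\,\cu\epsilon^2$. By Fano's inequality, any rule identifies a uniformly chosen point of this set with probability at most $(8\,\cu\epsilon^2+\ln2)/(\Lambda\epsilon^2)\le1/2$. Hence $R^*(K)\ge c\epsilon^2$. This proves the first part, and the second follows from (\ref{eq:pilot}).
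\end{proof}

For $K(p_0)$, comparison of volumes gives $\cM(\epsilon)\le\min\{\binom p{p_0}9^{p_0},9^r\}$. Lemma \ref{lem:pilot} thus yields the bound $R^*_{p_0}\le C\min(d_0,r)$ quoted in Section \ref{subsec:sparse}.

The next lemma is the core of the upper bounds. For a labelled prior put
$$
w_j({\bf z})=P(J=j|\bZ={\bf z}),\qquad u=-\ln w_J(\bZ),\qquad\bar B=\frac1m\sum_{i,k}B_i(\bZ_{-ik},J),
$$
where $\bZ_{-ik}$ is the array without the cell $(i,k)$.

\begin{lemma}\label{lem:master}
Consider any labelled prior.
\begin{enumerate}
\item For any pilot $\tbt$ there is a random variable $S$ such that
$$
B(\bY)\le\bar B+C\,\mE(Su),\qquad\mE(S^2|\bt,J)\le C\,\mE_{\bt}\|\tbt-\bt\|^2 .
$$
\item For any pilots $\tbt^{(j)}$, one for each label,
$$
\bar B\le B(\bY,J)+\frac Cm\,\mE\sum_{i=1}^n(\widetilde\theta_i^{(J)}-\theta_i)^4 .
$$
For $m=1$, also $\bar B\le\Gamma B(\bY,J)$.
\end{enumerate}
\end{lemma}
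\begin{proof}
Write $\alpha=(i,k)$ for a cell, $H$ for entropy and $I$ for mutual information.

\medskip\noindent{\em Step 1.}
Let $q$ and $q'$ be the conditional densities of $Z_\alpha$ given $(\bZ_{-\alpha},J)$ and given $\bZ_{-\alpha}$. Their means are $\mE(\mu_i|\bZ_{-\alpha},J)/m$ and $\mE(\mu_i|\bZ_{-\alpha})/m$. Both are mixtures of the densities $f^{(m)}_t$, so (\ref{eq:chi}) gives
$$
\left(\int z(q-q')\right)^2\le\int z^2(\sqrt q+\sqrt{q'})^2\int(\sqrt q-\sqrt{q'})^2\le\frac Cm\int q\ln\frac q{q'} .
$$
By (\ref{eq:pyth}), $B_i(\bZ_{-\alpha})-B_i(\bZ_{-\alpha},J)\le Cm\,I(J;Z_\alpha|\bZ_{-\alpha})$. Also $B_i(\bY)=B_i(\bZ)\le B_i(\bZ_{-\alpha})$. Averaging over $k$ and summing over $i$ gives
\begin{equation}\label{eq:info}
B(\bY)\le\bar B+C\sum_\alpha I(J;Z_\alpha|\bZ_{-\alpha}).
\end{equation}

\noindent{\em Step 2.}
Condition on the event $\alpha\notin A$, which is independent of $(\bt,J,\bZ)$. The pilot is then a function of $(A,\bZ_{-\alpha})$. Form $\bZ^\alpha$ by replacing $Z_\alpha$ with a fresh draw from $f^{(m)}_{\widetilde\theta_i}$. Given $\bZ_{-\alpha}$, the array $\bZ^\alpha$ is independent of $J$. Since cross-entropy is at least entropy,
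$$
H(J|\bZ_{-\alpha})\le\mE\{-\ln w_J(\bZ^\alpha)\,|\,\alpha\notin A\}=\mE(u\,\ell_\alpha\,|\,\alpha\notin A),\qquad
\ell_\alpha=\frac{f^{(m)}_{\widetilde\theta_i}(Z_\alpha)}{f^{(m)}_{\theta_i}(Z_\alpha)} .
$$
The equality is a change of measure in the cell $\alpha$. On the other hand, $H(J|\bZ)=\mE(u\,|\,\alpha\notin A)$. Subtracting and summing over the cells gives
$$
\sum_\alpha I(J;Z_\alpha|\bZ_{-\alpha})\le\mE(Su),\qquad S=2\sum_{\alpha\notin A}(\ell_\alpha-1).
$$
Given $(\bt,J,A,\bZ_A)$, the terms of $S$ are independent and centred. By (\ref{eq:chi}) their variances are at most $C(\widetilde\theta_i-\theta_i)^2/m$. Together with (\ref{eq:info}), this proves the first part.

\medskip\noindent{\em Step 3.}
Let $\rho$ be the conditional law of $\theta_i$ given $(\bZ_{-\alpha},J)$, let $v_\alpha$ be its variance, and put $\bar f=\int f^{(m)}_t\rho(dt)$. Observing $Z_\alpha=z$ changes the posterior mean of $\mu_i$ by ${\rm Cov}_{t\sim\rho}(b'(t),f_t^{(m)}(z))/\bar f(z)$. By the Cauchy-Schwarz inequality, the convexity of $\chi^2$ and (\ref{eq:chi}), the mean square of this change is at most
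$$
\Var_\rho(b')\int\chi^2(f_t^{(m)},\bar f)\,\rho(dt)\le Cv_\alpha\iint\chi^2(f_t^{(m)},f_s^{(m)})\,\rho(dt)\rho(ds)\le\frac{Cv_\alpha^2}m .
$$
Hence $B_i(\bZ_{-\alpha},J)\le B_i(\bY,J)+C\,\mE v_\alpha^2/m$ by (\ref{eq:pyth}). On the event $\alpha\notin A$, the variable $\widetilde\theta_i^{(J)}$ is a function of $(A,\bZ_{-\alpha},J)$, so its conditional mean squared error is at least $v_\alpha$. Jensen's inequality gives
$$
\mE v_\alpha^2\le\mE\{(\widetilde\theta_i^{(J)}-\theta_i)^4\,|\,\alpha\notin A\}\le2\,\mE(\widetilde\theta_i^{(J)}-\theta_i)^4.
$$
Averaging over $k$ and summing over $i$ proves the first inequality of the second part. The last inequality follows by applying the definition of $\Gamma$ to $\rho$.
\end{proof}

\subsection*{Proof of Theorem \ref{th:upper}}
{\em Step 1.} Let $\tbt$ be the pilot of Lemma \ref{lem:pilot} for a single set $K$ with weight one. Contracting a pair of points of $K$ towards the centre shows that
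$$
\sum_i(t_i-\theta_i)^4\le Q(K)\left\{1+\frac{\|\bs-\bt\|^4}{(R^*(K)+1)^2}\right\},\qquad\bs,\bt\in K.
$$
Since $\tbt\in K$, it follows that
\begin{equation}\label{eq:fourth}
\mE_{\bt}\sum_i(\widetilde\theta_i-\theta_i)^4\le CQ(K),\qquad\bt\in K.
\end{equation}

\noindent{\em Step 2.} We prove the first part. If $R^*(K)\le1$, it follows from $\cP_\gamma(K,N)\le R^*(K)$. Assume that $R^*(K)>1$. Fix the candidates and a finitely supported prior on $K$. Label each $\bt$ by an index $J$ minimizing $R(\hbt_j,\bt)$, so that $B(\bY,J)\le\mE\min_jR(\hbt_j,\bt)$.

We have $\mE e^u\le N$, and hence $P(u>\ln N+x)\le e^{-x}$. As $u\ge0$, this gives $\mE u^2\le C\ln^2N$. With the pilot of Step 1, $\mE S^2\le CR^*(K)$. Therefore $\mE(Su)\le C\sqrt{R^*(K)}\ln N$. Lemma \ref{lem:master} and (\ref{eq:fourth}) yield
$$
B(\bY)\le\mE\min_jR(\hbt_j,\bt)+C\sqrt{R^*(K)}\,\ln N+\frac{CQ(K)}m .
$$
For an infinitely divisible family let $m\to\infty$. Lemma \ref{lem:dual} now gives the bound on $\cP(K,N)$. Taking $m=1$ and using $\bar B\le\Gamma B(\bY,J)$ gives the bound on $\cP_\Gamma(K,N)$ in the same way.

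\medskip\noindent{\em Step 3.} For the second part, take a finitely supported prior on $\bigcup_jK_j$. Label $\bt$ by an index that minimizes the right-hand side of (\ref{eq:weighted}) among those with $\bt\in K_j$. In the first part of Lemma \ref{lem:master}, use the pilot for the whole list. Then $\mE(S^2|\bt,J)\le CD_J$.

Put $v=\{u-\ln(D_J/\pi_J)\}_+$. Since $x^2\le e^x$ for $x\ge0$, we have $D_Jv^2\le\pi_Je^u$. Moreover, $\mE(\pi_Je^u)\le\sum_j\pi_j\le1$. Hence
$$
\mE(Su)\le\mE\left(|S|\ln\frac{D_J}{\pi_J}\right)+\sqrt{\mE(S^2/D_J)\,\mE(D_Jv^2)}\le C\,\mE\left(\sqrt{D_J}\,\ln\frac{D_J}{\pi_J}\right).
$$
In the second part of Lemma \ref{lem:master}, let $\tbt^{(j)}$ be the pilot for the single set $K_j$. By (\ref{eq:fourth}),
$$
B(\bY)\le\mE\left\{R(\hbt_J,\bt)+C\sqrt{D_J}\,\ln\frac{D_J}{\pi_J}+\frac{CQ(K_J)}m\right\},
$$
with constants that do not depend on the labelling. Let $m\to\infty$ if the family is infinitely divisible, and apply Lemma \ref{lem:dual}.
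\qed

\subsection*{Proof of Theorem \ref{th:lower}}
We construct a prior and reveal random bits of information about $\bt$. The Bayes risk will fall by an amount of order $R^*(K)$ within $O(\sqrt{R^*(K)})$ consecutive bits.

\medskip\noindent{\em Step 1.}
Let $0<\epsilon<\epsilon_K$. Choose $T\subseteq K$ with pairwise distances in $(\epsilon,4\epsilon]$ and $\ln|T|\ge\Lambda\epsilon^2$. Let $\Pi$ be a prior on $T$ that maximizes the conditional entropy $H(\bt|\bY)$, and call the maximum $H$. Comparison with the uniform prior gives $H\ge\ln|T|-8\,\cu\epsilon^2\ge\epsilon^2$.

Put $\xi=-\ln\Pi(\bt|\bY)$. With $f_{\bs}$ denoting the joint density,
$$
H(\bt|\bY)=\int\sum_{\bs}\Pi(\bs)f_{\bs}\,\ln\frac{\sum_{\bs'}\Pi(\bs')f_{\bs'}}{\Pi(\bs)f_{\bs}} .
$$
At a support point $\bs$, the partial derivative of this expression in $\Pi(\bs)$ is $\mE(\xi|\bt=\bs)$. Differentiation under the integral is justified because the logarithm grows at most linearly in the data. At a maximizer these derivatives coincide. Therefore $\mE(\xi|\bt)=H$ and $\Var(\xi)=\mE\Var(\xi|\bt)$.

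Let $\xi_i=-\ln\Pi(\bt|\bY_{-i})$ and $\ell_{\bs}=f_{t_i}(Y_i)/f_{\theta_i}(Y_i)$. Then $\xi-\xi_i=\ln\sum_{\bs}\Pi(\bs|\bY_{-i})\ell_{\bs}$. This lies between the $\Pi(\cdot|\bY_{-i})$-averages of $\ln\ell_{\bs}$ and of $\ell_{\bs}-1$, so
$$
(\xi-\xi_i)^2\le\sum_{\bs}\Pi(\bs|\bY_{-i})\left\{(\ln\ell_{\bs})^2+(\ell_{\bs}-1)^2\right\}.
$$
Given $(\bt,\bY_{-i})$, the expression in braces has mean at most $C(t_i-\theta_i)^2$. Hence $\mE(\xi-\xi_i)^2\le C\,\mE\Var(\theta_i|\bY_{-i})\le C\Var(\theta_i)$. The Efron-Stein inequality, applied conditionally on $\bt$, gives
\begin{equation}\label{eq:var}
\Var(\xi)\le C\sum_i\Var(\theta_i)\le V\epsilon^2
\end{equation}
for a constant $V$. Put $s_0=\max(2,4\sqrt V)$, and assume in Steps 2 and 3 that $\epsilon\ge s_0$.

\medskip\noindent{\em Step 2.}
Let $g_1,g_2,\ldots$ be independent uniformly random maps from $T$ to $\{0,1\}$. Let $F_k$ be the average over these maps of $B(\bY,g_1(\bt),\ldots,g_k(\bt))$.

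Take $k_1=\lfloor(H-s_0\epsilon)/\ln2\rfloor\ge0$. For given $\bY$ and given maps, a rule that guesses $\bt$ from $k_1$ bits has at most $2^{k_1}$ possible outputs. By (\ref{eq:var}) and Chebyshev's inequality, it is correct with probability at most
$$
e^{-2}+P(\xi<k_1\ln2+2)\le e^{-2}+4V/s_0^2<1/2.
$$
Any estimator can be rounded to the nearest point of $T$, and a wrong guess implies an error of at least $\epsilon/2$. Thus $F_{k_1}\ge c\epsilon^2$.

Next let $k\ln2\ge H+2s\epsilon$ with $s\ge1$. Guess the point of largest posterior probability given $\bY$ among those that match the $k$ bits. If $\xi\le H+s\epsilon$, at most $e^{H+s\epsilon}$ other points are as probable as $\bt$, and each of them matches with probability $2^{-k}$. The error probability is thus at most $V/s^2+e^{-s\epsilon}$. The loss is at most $8\,\cu\epsilon^2$, so $F_k\le C\epsilon^2/s^2$.

Taking for $s$ a large multiple of $\sqrt\gamma$, we obtain a constant $C_2$ such that
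\begin{equation}\label{eq:drop}
F_{k_1}-\gamma F_k\ge c\epsilon^2\qquad\mbox{whenever }k\ge k_1+C_2\sqrt\gamma\,\epsilon .
\end{equation}

\noindent{\em Step 3.}
Let $l=\lfloor\log_2N\rfloor$. Fix the maps, condition the prior on the first $k$ bits, and use the next $l$ bits as the label. Applying Lemma \ref{lem:dual} and averaging gives
\begin{equation}\label{eq:step}
\cP_\gamma(K,N)\ge F_k-\gamma F_{k+l},\qquad k\ge0.
\end{equation}
For $\gamma=1$, add $\lceil C_2\epsilon/l\rceil$ of these inequalities, with $k=k_1,k_1+l,\ldots$. The sum telescopes, and (\ref{eq:drop}) gives $\cP(K,N)\ge c\min(\epsilon^2,\epsilon l)$. For $\epsilon=\epsilon_K/2$, this is the first claim by Lemma \ref{lem:pilot}.

For the second claim take $\epsilon=\min\{\epsilon_K/2,\ l/(C_2\sqrt\gamma)\}$. Then (\ref{eq:drop}) and (\ref{eq:step}) with $k=k_1$ give $\cP_\gamma(K,N)\ge c\epsilon^2$, as required.

\medskip\noindent{\em Step 4.}
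It remains to treat the case where the chosen $\epsilon$ is less than $s_0$. The claimed bound is then at most a constant multiple of $\min(1,R^*(K))$. Let $\Delta$ be the diameter of $K$, so that $R^*(K)\le C\Delta^2$. The set $K$ contains two points at distance $\min(1,\Delta/2)$. Give them equal prior weights and different labels. Then $B(\bY,J)=0$. Their divergence is bounded by a constant, so Le Cam's two-point bound gives $B(\bY)\ge c\min(1,\Delta^2)$. Lemma \ref{lem:dual} completes the proof.
\qed

\subsection*{Proof of Theorem \ref{th:zeros}}
If $b''$ is bounded on $\R$, then $|\Phi(z)|\le\Phi({\rm Re}\,z)\le e^{C(1+|z|^2)}$. If $\Phi$ also has no zeros, Hadamard's factorization theorem shows that $b$ is quadratic, so the family is Gaussian. This proves the last assertion. We turn to the bound.

\medskip\noindent{\em Step 1.}
Let $z_0$ be a zero of $\Phi$, of multiplicity $q$. It is not real. Choose an interval $E$ with $\nu(E)>0$, so short that the argument of $e^{z_0y}$ varies by less than $\pi/2$ on it. Then $\Psi(z)=\int_Ee^{zy}\nu(dy)$ is entire and $\Psi(z_0)\ne0$. Put $G=b'\Psi=\Phi'\Psi/\Phi$. Let $P$ be the best uniform approximation to $G$ on $\Theta$ by a polynomial of degree at most $k$, and let $e_k$ be its error. We claim that
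\begin{equation}\label{eq:approx}
e_k\ge e^{-C_3k},\qquad k\ge1.
\end{equation}

The function $F=(\Phi'\Psi-P\Phi)/(z-z_0)^{q-1}$ is entire, and $F(z_0)$ is a nonzero number that does not depend on $P$. On $\Theta$ we have $|F|\le Ce_k$ and $|P|\le C$. Fix an ellipse that surrounds $z_0$ and has its foci at the ends of $\Theta$. Bernstein's inequality for the growth of polynomials gives $|F|\le e^{Ck}$ on this ellipse. Apply the two-constants theorem in the region between $\Theta$ and the ellipse. It gives $|F(z_0)|\le(Ce_k)^\omega e^{Ck(1-\omega)}$ for a fixed $\omega\in(0,1)$, and (\ref{eq:approx}) follows.

\medskip\noindent{\em Step 2.}
By duality for best uniform approximation, there are finitely supported probability measures $\sigma_+,\sigma_-$ on $\Theta$ with the same first $k$ moments and $\int G\,d(\sigma_+-\sigma_-)=2e_k$. Define the priors $\rho_\pm=\Phi\sigma_\pm/a_\pm$, where $a_\pm=\int\Phi\,d\sigma_\pm\asymp1$. Their marginal densities are $h_\pm(y)=\int e^{ty}\sigma_\pm(dt)/a_\pm$.

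Let $t_*=\max_\Theta|t|$. For any $s\ge1$, expanding the exponential gives
$$
\left|\int e^{ty}(\sigma_+-\sigma_-)(dt)\right|\le2\sum_{l>k}\frac{(t_*|y|)^l}{l!}\le2s^{-k}e^{st_*|y|}.
$$
Since $b$ is finite on $\R$, there is a constant $C(s)$, not depending on $k$, such that
$$
\tau:=|a_+-a_-|+\int|h_+-h_-|\,d\nu\le C(s)\,s^{-k}.
$$
Let $\mu_\pm(y)$ be the posterior mean of $b'(\theta)$ under $\rho_\pm$. Then $\int_E\mu_\pm h_\pm\,d\nu=\int G\,d\sigma_\pm/a_\pm$. As $G$ and $\mu_\pm$ are bounded,
\begin{equation}\label{eq:sep}
\int|\mu_+-\mu_-|\,h_+\,d\nu\ge ce_k-C\tau .
\end{equation}

\noindent{\em Step 3.}
Let $J$ be a random sign, and let the $\theta_i$ be independent draws from $\rho_J$. Then $\mE(\mu_i|\bY,J)=\mu_J(Y_i)$. The two marginal densities of $\bY$ are at $L_1$-distance at most $n\tau$. By Lemma \ref{lem:dual}, (\ref{eq:pyth}) and (\ref{eq:sep}),
$$
\cP(\Theta^n,2)\ge c\int\min(h_+^{\otimes n},h_-^{\otimes n})\sum_i\{\mu_+(y_i)-\mu_-(y_i)\}^2\,d\nu^{\otimes n}
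\ge cn\left\{(ce_k-C\tau)_+^2-Cn\tau\right\}.
$$
Fix $0<\zeta<1/(2C_3)$, and take $k=\lceil\zeta\ln n\rceil$ and $s=e^{2/\zeta}$. Then $\tau=O(n^{-2})$. By (\ref{eq:approx}), $\cP(\Theta^n,2)\ge cn^{1-2C_3\zeta}$ for large $n$. Since $\zeta$ can be arbitrarily small, the theorem follows.
\qed

\subsection*{Proof of Corollary \ref{cor:adapt}}
Both $R^*_{p_0}$ and $Q_{p_0}$ are nondecreasing in $p_0$. Group the sparsity levels by the value of $k=\lfloor R^*_{p_0}+\kappa Q_{p_0}\rfloor$, and note that $k\le CD$. From each group retain the largest set. Passing to it increases each of $R^*_{p_0}$ and $\kappa Q_{p_0}$ by less than one.

List each retained set once with its minimax estimator, which exists by Lemma \ref{lem:dual}, and the weight $\pi=1/\{2(k+1)(k+2)\}$. List it also with each $\hbt_j$ and the weight $\pi/N$. The weights sum to at most one. Now (\ref{eq:weighted}) gives (\ref{eq:adapt1}), and it gives (\ref{eq:adapt2}) when $\ln N\le D$. When $\ln N>D$, (\ref{eq:adapt2}) follows from (\ref{eq:adapt1}).
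\qed

\subsection*{Proof of Proposition \ref{prop:design}}
If $d_0>n/64$, the claim follows from $Q_{p_0}\le C(R^*_{p_0}+1)$. Let $d_0\le n/64$. A difference of two $p_0$-sparse vectors is supported on one of at most $e^{2d_0}$ sets, each of size at most $2p_0$. The smallest singular value of a standard Gaussian $n\times k$ matrix is less than $\sqrt n-\sqrt k-x$ with probability at most $e^{-x^2/2}$ (Davidson \& Szarek, 2001). Take $x^2=6d_0$. With probability at least $1-e^{-d_0}$, we then have $\|X\bb\|\ge\sqrt n\,\|\bb\|/2$ for all $\bb$ supported on these sets.

Choose a $1/2$-net of the unit sphere on each support. The nets have at most $e^{6d_0}$ points in all, and each sphere lies in twice the convex hull of its net. The convex set $\{\bv:\sum_iv_i^4\le6n\}$ has standard Gaussian measure at least $1/2$. By Gaussian isoperimetry, with probability at least $1-e^{-d_0}$, the matrix $X$ maps every net point to within $\sqrt{14d_0}$ of this set. By convexity, every $\bv=X\bb$ with $\bb$ supported as above can then be written as
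$$
\bv=\bv'+\bv'',\qquad\sum_i(v_i')^4\le Cn\|\bb\|^4,\qquad\|\bv''\|^2\le Cd_0\|\bb\|^2 .
$$

Let $\bv$ be a difference that appears in the definition of $Q_{p_0}$. Then $\|\bb\|^2\le4(R^*_{p_0}+1)/n$. The coordinates of $\bv$ are bounded, so $v_i^4\le16(v_i')^4+C(v_i'')^2$. Summing over $i$ and using $R^*_{p_0}+1\le Cd_0$ completes the proof.
\qed

\subsection*{Proof of Theorem \ref{th:logit}}
{\sc Part 1}. In view of Theorems \ref{th:upper} and \ref{th:lower}, it is enough to show that $\cP(K,2)\ge cQ(K)$. Fix $\bs\in K$ and let $J$ be uniform on $\{0,1\}$. If $J=0$, put $\bt={\bf 0}$. If $J=1$, put $\theta_i=\pm t_i$ with independent random signs. In both cases $\bY$ is uniform on $\{0,1\}^n$, so it is independent of $J$. Moreover,
$$
\mE(\mu_i|\bY,J)=\tfrac12+J\,(Y_i-\tfrac12)\tanh^2(t_i/2).
$$
Lemma \ref{lem:dual} and (\ref{eq:pyth}) give $\cP(K,2)\ge c\sum_it_i^4$. Finally, $Q(K)\le16\sup_{\bs\in K}\sum_it_i^4$.

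\medskip\noindent{\sc Part 2}. The bound on $\cP_\Gamma$ follows from Theorem \ref{th:upper}. For $\gamma<\Gamma$, choose $\rho$ with $B^{(0)}(\rho)>\gamma B^{(1)}(\rho)$, and put $\bar\mu=\int b'\,d\rho$. With probability $w$, let $J=1$ and draw the $\theta_i$ independently from $\rho$. Otherwise let $J=0$ and $\mu_i=\bar\mu$ for all $i$. Again $\bY$ is independent of $J$, so $|\mE(\mu_i|\bY)-\bar\mu|\le w$. The Bayes risk without data is $wnB^{(0)}(\rho)$, and $B(\bY,J)=wnB^{(1)}(\rho)$. Lemma \ref{lem:dual} and (\ref{eq:pyth}) yield
$$
\cP_\gamma(\Theta^n,2)\ge wn\{B^{(0)}(\rho)-\gamma B^{(1)}(\rho)-Cw\},
$$
which is a positive multiple of $n$ for small $w$.

The lower bound on $\Gamma$ is the value of the ratio for the uniform prior on $\{-C_0,C_0\}$. For the upper bound, let $Y$ and $Y'$ be conditionally independent observations given $\theta\sim\rho$. Then
$$
B^{(0)}(\rho)=I(\theta;Y),\qquad B^{(1)}(\rho)=I(\theta;Y'|Y)=I(\theta;Y)-I(Y;Y').
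$$
One can generate $Y'$ by drawing a bit $U$, whose law depends on $\theta$, and flipping it with probability $\delta$. The strong data processing inequality for the binary symmetric channel (Ahlswede \& G\'acs, 1976) states that $I(Y;Y')\le(1-2\delta)^2I(Y;U)$. Since $I(Y;U)\le I(Y;\theta)$, we get $\Gamma\le1/\{4\delta(1-\delta)\}=\cu/\cl$.

\medskip\noindent{\sc Part 3}. The assumption implies that $\mE\|\hbt\|^2=o(n)$ when $\bY$ is uniform. This is also the marginal law of $\bY$ under the uniform prior on $\{-C_0,C_0\}^n$. The average risk of $\hbt$ under that prior is therefore $nKL(C_0,0)+o(n)$.

On the other hand, the estimator $s(2Y_i-1)$ of $\theta_i$ has the risk
$$
KL(\theta_i,0)-\frac s2\tanh^2(\theta_i/2)+\ln\cosh(s/2).
$$
For small fixed $s>0$, its maximum over $\Theta$ is strictly less than $KL(C_0,0)$. This is seen by considering $|\theta_i|\le C_0/2$ and $|\theta_i|>C_0/2$ separately. Hence $R^*(\Theta^n)\le(1-c)nKL(C_0,0)$, which proves the claim.
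\qed

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abramovich, F. \& Grinshtein, V. (2016). Model selection and minimax estimation in generalized linear models. {\em IEEE Trans. Inform. Theory} {\bf 62}. arXiv:1409.8491.
\item Ahlswede, R. \& G\'acs, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. {\em Ann. Probab.} {\bf 4}.
\item Axelrod, B., Garg, S., Han, Y., Sharan, V. \& Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.
\item Baraud, Y., Giraud, C. \& Huet, S. (2014). Estimator selection in the Gaussian setting. {\em Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 50}.
\item Bellec, P.C. (2018). Optimal bounds for aggregation of affine estimators. {\em Ann. Statist.} {\bf 46}.
\item Bellec, P.C. \& Zhang, C.-H. (2021). Second order Stein: SURE for SURE and other applications in high-dimensional inference. {\em Ann. Statist.} {\bf 49}.
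\item Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. {\em Z. Wahrsch. Verw. Gebiete} {\bf 65}.
\item Cai, T.T. \& Low, M.G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\em Ann. Statist.} {\bf 39}.
\item Cover, T.M. (1975). A proof of the data compression theorem of Slepian and Wolf for ergodic sources. {\em IEEE Trans. Inform. Theory} {\bf 21}.
\item Dalalyan, A.S. \& Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. {\em Ann. Statist.} {\bf 40}.
\item Davidson, K.R. \& Szarek, S.J. (2001). Local operator theory, random matrices and Banach spaces. In {\em Handbook of the Geometry of Banach Spaces}, Vol. I. North-Holland.
\item Guo, D., Shamai, S. \& Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. {\em IEEE Trans. Inform. Theory} {\bf 51}.
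\item Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. {\em Ann. Statist.} {\bf 1}.
\item Lepski, O., Nemirovski, A. \& Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\em Probab. Theory Related Fields} {\bf 113}.
\item Leung, G. \& Barron, A.R. (2006). Information theory and mixing least-squares regressions. {\em IEEE Trans. Inform. Theory} {\bf 52}.
\item Li, Y., Yi, G. \& Neykov, M. (2025). Minimaxity and efficiency in exponential family regression: from star-shaped to convex constraints. arXiv:2503.10794.
\item Nemirovski, A. (2000). Topics in non-parametric statistics. {\em Lecture Notes in Math.} {\bf 1738}. Springer.
\item Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.
\item Rigollet, P. (2012). Kullback-Leibler aggregation and misspecified generalized linear models. {\em Ann. Statist.} {\bf 40}.
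\item Sion, M. (1958). On general minimax theorems. {\em Pacific J. Math.} {\bf 8}.
\item Slepian, D. \& Wolf, J.K. (1973). Noiseless coding of correlated information sources. {\em IEEE Trans. Inform. Theory} {\bf 19}.
\item Tsybakov, A.B. (2003). Optimal rates of aggregation. In {\em Learning Theory and Kernel Machines}. Springer.
\end{list}

\end{document}
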